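# Universality of road networks in combined travel forecasting models

Claude

*Autonomous unpublished manuscript*

## Abstract

A combined travel forecasting model uses its road network to turn origin–destination (O–D) flows into O–D costs and link flows. With separable link costs, the O–D costs are the gradient of a convex function. We prove approximate converses for directed networks.

On a compact set of positive interzonal trip tables, every such gradient is approximated by a network with standard BPR costs, up to one large constant added to all O–D costs. The same network can split the O–D flows among designated links in any continuous way. Up to such a constant, the response of O–D costs to a set of projects, at a fixed positive trip table, can approximate any continuous function.

Without the constant a second law appears, which concerns average costs under retained route proportions. For O–D pairs with distinct end nodes and general nondecreasing link costs, the two laws characterize all limits of network objective functions. Finally, for a fixed set of zones and fixed ranges of positive flows and of costs, the worst-case description length of an accurate sketch network is determined up to logarithmic factors.

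*Keywords:* Travel forecasting; Combined models; User equilibrium; Sonnenschein–Mantel–Debreu theorem; Sketch networks

## 1. Introduction

A travel forecast reconciles a model of demand with a model of the road network. In the fixed point formulation of Bar-Gera and Boyce (2003), demand may be any bounded continuous function of O–D costs. The network side looks far more rigid: costs add up along routes, each link follows a simple formula, and travelers use cheapest routes.

Much of modeling practice hopes for regular behavior from this structure. Bar-Gera and Boyce retain route proportions while O–D flows change. They favor convex models so that differences between scenarios can be interpreted, and they work with a sketch network alongside a regional one. This raises a basic question. What does user equilibrium imply about the responses of a network?

One implication is classical. By the formulation of Beckmann et al. (1956), equilibrium O–D costs are the gradient of a convex function of the trip table; see Hall (1978) and Cominetti et al. (2024). Several other plausible properties are refuted by paradoxes. A new link can raise costs (Braess, 1968), even by an exponential factor (Lin et al., 2011), and additional trips can lower the costs of other travelers (Fisk, 1979). Such examples remove candidate laws one at a time, but they do not tell us which laws remain.

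In economics, the corresponding question about excess demand was answered by Sonnenschein (1973), Mantel (1974) and Debreu (1974). We know of no published counterpart for traffic equilibrium. This paper gives one, in four theorems on directed networks.

1. On a compact set of positive interzonal trip tables, convexity is the only law, up to arbitrarily small errors and one constant added to all O–D costs. The division of each O–D flow among designated links can be prescribed independently. Standard BPR costs suffice (Theorem 1).
2. In the same approximate sense, and at a fixed positive trip table, the dependence of O–D costs on a set of projects obeys no law beyond continuity. Every strict ranking of the $2^m$ combinations of $m$ projects occurs (Theorem 2).
3. If no constant may be added, there is a further law on average costs. For O–D pairs with distinct end nodes and general nondecreasing link costs, it is the only further law (Theorem 3).
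4. For $n$ interzonal pairs, with fixed ranges of positive flows and of costs, every network has a sketch that reproduces the O–D flows of entropy-based combined models within $\eta$. A cost offset is allowed. The worst-case description length is of order $\eta^{-n}$, up to a factor $\log^2(1/\eta)$ (Theorem 4).

The networks are constructed for the purpose. They need not be planar, and the added constant grows as the error shrinks. The theorems describe what follows from the assumptions of the model, rather than what is typical of cities.

The closest precedent for our first construction is the reduction of linear programming to two-commodity flow by Itai (1978), refined by Ding et al. (2022). We borrow the idea of copying a number by letting two flows fill a common link. Here a single network without capacity constraints must work for a continuum of trip tables.

Our second construction approximates any nonatomic congestion game by a network in which every traveler may use every link. Earlier representations restrict the links or routes open to each player (Milchtaich, 2013; Cominetti et al., 2024). Its product structure resembles the multicut example of Saks et al. (2004).

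Section 2 sets out the model. Section 3 builds a network for any convex program, and Section 4 derives the two universality theorems. The average cost law is treated in Section 5 and sketch networks in Section 6. Section 7 concludes.

## 2. The network side of combined models

Let $W$ be a set of $n$ O–D pairs. A trip table is a vector $d\in\mathbb R_+^W$, with total $|d|=\sum_w d_w$. It is *positive* if all its entries are positive. We write $\mathbf 1$ for the vector of ones and $\|\cdot\|$ for the Euclidean norm. Except in Section 5, $W$ consists of all pairs $(p,q)$ of distinct zones from a set $Z$ with $|Z|\ge2$.

A *network* is a finite directed graph with at least one route for each pair. Each link $a$ has a continuous, nonnegative, nondecreasing cost $t_a(f_a)$, where $f_a$ is its flow. In a *BPR network* every link has
$$t_a(f)=t_a^0\big(1+0.15(f/k_a)^4\big),\qquad 0<t_a^0,\ k_a<\infty .$$
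Put $B_a(f)=\int_0^f t_a$. The *Beckmann function* of the network is
$$T(d)=\min\Big\{\sum_a B_a(f_a): f \text{ results from route flows that serve } d\Big\}. \tag{1}$$

We use the following known facts (Beckmann et al., 1956; Hall, 1978; Cominetti et al., 2024, Proposition 1).

**Lemma 1.** *The user equilibria for $d$ are the minimizers in Eq. (1). They all have the same O–D costs $U(d)$, and they have the same link flows if link costs are strictly increasing. The function $T$ is convex and continuous. At every positive $d$ it is differentiable, with $\nabla T(d)=U(d)$.*

The general combined model with demand function $\Phi$ asks for $d=\Phi(U(d))$. The network therefore affects the forecast of O–D flows only through $U$.

To describe scenarios, some links are *marked*, and a constant $\tau_j\in[0,1]$ is added to the cost of marked link $j$. One may think of $\tau_j$ as a delay that project $j$ would remove. We then write $T(d,\tau)$ and $U(d,\tau)$, and we omit $\tau$ when it is zero.

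We also use Theorem 25.7 of Rockafellar (1970): if differentiable convex functions converge pointwise on an open convex set to a differentiable convex function, then their gradients converge uniformly on compact subsets.

## 3. A network for every convex program

We begin with linear programs. Let the variables be $x_1,\dots,x_N$. Let $J_w$, $w\in W$, be disjoint nonempty sets of indices with union $J$, and put $(\sigma x)_w=\sum_{j\in J_w}x_j$. For $y\in[0,1]^W$ and $\tau\in[0,1]^J$, consider
$$V(y,\tau)=\min\{c\cdot x+\tau\cdot x_J:\ Hx=b,\ \sigma x=y,\ 0\le x\le \mathbf 1\}. \tag{2}$$
Here $H$ is an integer matrix without zero rows, and the program is assumed feasible for every $y$. Its *size* is $S=N+\sum_{i,j}|H_{ij}|$.

**Lemma 2.** *Let $0<\kappa,\nu<1$. There are a BPR network with a marked link for each $j\in J$, and constants $M$ and $C$, with the following property. For every $y$ and $\tau$, let $f$ be the equilibrium link flows for $d=y+\kappa\mathbf 1$. Then some $x\in[0,1]^N$ satisfies*
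$$\|Hx-b\|_\infty\le\nu,\qquad \|\sigma x-y\|_\infty\le\nu,\qquad |f_j-x_j|\le\nu\quad(j\in J), \tag{3}$$
$$c\cdot x+\tau\cdot x_J-\nu\ \le\ T(d,\tau)-M|d|-C\ \le\ V(y,\tau)+\nu. \tag{4}$$
*The network has $O(n^2S+|J|S/\kappa)$ links. If $\kappa$ and the entries of $b,c$ are multiples of $1/Q$, for an integer $Q\ge\max\{S,1/\nu,\|c\|_\infty\}$, then every link parameter can be a rational number of $O(\log Q)$ bits.*

**Proof.** We first specify a list of routes, and then build a network in which only these routes are used.

*Step 1: routes and gates.* A *gate* is a set of routes together with a target for their total flow. It will become a link shared by those routes. There are two kinds.

- A *crossing gate* at zone $z$ contains exactly two routes, one ending at $z$ and one starting at $z$.
- An *entry gate* contains routes of a single O–D pair.

A route may belong to many crossing gates, but to at most one entry gate.

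Let $L=\lceil S/\kappa\rceil$ and $\delta=1/L$, and fix a pair $w_0$. Each route receives an *intended flow*, which is a function of $x$.

(a) For every variable $j$ and pair $w$, create routes $r^+_{jw}$ and $r^-_{jw}$ of pair $w$. Their intended flows are $\delta x_j$ and $\delta(1-x_j)$, and together they form an entry gate. Whenever $w$ ends at the zone where $w'$ starts, let $\{r^+_{jw},r^-_{jw'}\}$ be a crossing gate at that zone. All these gates have target $\delta$.

A *positive copy* of $j$ in the pair $(p,q)$ is a new route of that pair, with intended flow $\delta x_j$. It forms a crossing gate at $p$ with $r^-_{j,(q,p)}$, with target $\delta$. A *negative copy* has intended flow $\delta(1-x_j)$ and is tied to $r^+_{j,(q,p)}$ in the same way.

(b) For each entry $H_{ij}$, create $|H_{ij}|$ positive and $|H_{ij}|$ negative copies of $j$ in the pair $w_0$. Form one entry gate for each row $i$. It contains the positive copies created for entries $H_{ij}>0$ and the negative copies created for entries $H_{ij}<0$. Its target is
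$$\delta\Big(b_i+\sum_{j:\,H_{ij}<0}|H_{ij}|\Big).$$
The intended flows meet this target exactly when $(Hx)_i=b_i$. By feasibility, the target is nonnegative.

(c) For each $j\in J_w$, create $L$ positive copies of $j$ in the pair $w$. They belong to no entry gate, and they will share marked link $j$. Their intended total is $x_j$.

(d) In each pair, the routes from (a) and (b) come in at most $S$ couples, each with intended total $\delta$. Add one more route to the pair, with the constant intended flow that brings this total up to $\kappa$. It forms an entry gate alone, with that flow as target.

The intended total of pair $w$ is now $\kappa+(\sigma x)_w$. Hence every feasible $x$ in Eq. (2) gives route flows that serve $d$ and meet all targets. Put $c_r=Lc_j$ for $r=r^+_{jw_0}$, and $c_r=0$ for all other routes.

*Step 2: the network.* Let $G$ be the number of gates. Take a star with one arm of length $G+1$ for each zone, and place each zone at the tip of its arm. Place the crossing gates at $z$ on the arm of $z$, at distinct distances from the tip chosen from $1,\dots,G$.

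Each crossing gate becomes a link between two new nodes, both located at the position of the gate. Each entry gate, and each marked link, becomes a link from the origin of its routes to a new node located at the same tip.

A listed route from $p$ to $q$ first takes its entry gate or marked link, if it has one. It then visits its crossing gates in the order in which they lie on the star between $p$ and $q$, and it ends at $q$. Consecutive elements are joined by new *private links*, which belong to this route only. Every private link spans a star distance of at least 1. Exactly one private link of each route passes through the center.

All gate links have the cost $t(f)=R(1+0.15f^4)$, with integral $B$, where $R$ is chosen in Step 3. Marked links have free-flow cost 1. Let $b_g$ be the target of gate $g$, and put
$$\ell_r=c_r-\sum_{g\ni r}t(b_g)-\chi_r,\qquad \Lambda=\sum_r|\ell_r|+G\,t(2n)+3,$$
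where $\chi_r=1$ if $r$ uses a marked link and $\chi_r=0$ otherwise.

The free-flow cost of a private link is $\Lambda$ times the distance it spans, with $\ell_r$ added on the central link of route $r$. These costs are positive. Along route $r$ they sum to $M+\ell_r$, where $M=2(G+1)\Lambda$.

No link carries more than $|d|\le2n$. Let $\nu'\in(0,1)$ be a tolerance, also chosen in Step 3. Give the private and marked links so large a capacity that their congestion terms, evaluated at flow $2n$, sum to at most $\nu'/(2n)$. These terms then contribute between 0 and $\nu'$ to the objective in Eq. (1).

Consider a simple path from $p$ to $q$ that is not a listed route of that pair. It either passes through a third zone or changes from one listed route to another at a crossing gate. In both cases it reverses direction on the star. Its star length is therefore at least $2(G+1)+2$, and its cost is at least
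$$M+2\Lambda-\sum_r|\ell_r|.$$
A listed route $r$ costs at most $M+|\ell_r|+G\,t(2n)+3$, which is smaller. Thus only listed routes are used at equilibrium, and the minimum in Eq. (1) may be restricted to them.

*Step 3: the objective.* For $f,s\ge0$,
$$f^5-s^5-5s^4(f-s)=(f-s)^2(f^3+2f^2s+3fs^2+4s^3)\ge|f-s|^5 .$$
Therefore
$$B(f_g)=B(b_g)+t(b_g)(f_g-b_g)+P_g,\qquad P_g\ge0.03R\,|f_g-b_g|^5,$$
and $P_g=0$ when the target is met. Put $C=\sum_g\big(B(b_g)-t(b_g)b_g\big)$. By the choice of $\ell_r$, the objective of flows $h$ on the listed routes is
$$C+M|d|+\sum_rc_rh_r+\sum_{j\in J}\tau_jf_j+\sum_gP_g+\zeta,\qquad 0\le\zeta\le\nu'. \tag{5}$$
Inserting the intended flows of an optimal solution of Eq. (2) gives
$$T(d,\tau)-M|d|-C\le V(y,\tau)+\nu'.$$

Now let $h$ be an equilibrium. We have $|\sum_r c_rh_r|\le2L\|c\|_\infty$ and $V\le S(\|c\|_\infty+1)$. Hence
$$\sum_gP_g\le(S+2L)(\|c\|_\infty+1)+1.$$
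This bound does not depend on $R$. Let $\varrho$ be the number of listed routes, and set
$$\nu'=\frac{\nu}{8\varrho L(1+\|c\|_\infty)} .$$
Choose $R$ so that $0.03R\,\nu'^5$ exceeds the bound. Then every gate is within $\nu'$ of its target.

Define $x_j=\min\{1,\,L\,h(r^+_{jw_0})\}$. By its entry gate, the route $r^+_{jw_0}$ is within $\nu'$ of its intended flow. Any pair can be reached from $w_0$ in at most two steps, each leading from a pair to one that starts at its destination. So every route associated with $j$ is connected to $r^+_{jw_0}$ by a chain of at most five two-route gates. It follows that every route is within $6\nu'$ of its intended flow.

The gates in (b) now give $\|Hx-b\|_\infty\le L(6\varrho+1)\nu'$. The pair totals give $\|\sigma x-y\|_\infty\le6\varrho\nu'$. Also,
$$\sum_{j\in J}|f_j-x_j|\le6\varrho\nu',\qquad \Big|\sum_rc_rh_r-c\cdot x\Big|\le\varrho L\|c\|_\infty\nu'.$$
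Together with Eq. (5), these estimates prove Eqs. (3) and (4).

The numbers of routes, gates and route–gate incidences are $O(n^2S+|J|L)$, which gives the count of links. Under the last hypothesis of the lemma, $R$ and the capacities can be integers bounded by a fixed power of $Q$. The other parameters are bounded in the same way and have common denominator $20(LQ)^4$. □

Linear programs approximate convex ones, which gives the form used in the next section.

**Lemma 3.** *Let $\Psi$ be continuous and convex on $[0,1]^J$, and put*
$$V_\Psi(y,\tau)=\min\{\Psi(v)+\tau\cdot v:\ v\in[0,1]^J,\ \sigma v=y\}.$$
*For every $\kappa\in(0,1)$ and $\varepsilon>0$ there are a BPR network with marked links $J$, and constants $M$ and $C$, with the following property. For all $y\in[0,1]^W$ and $\tau\in[0,1]^J$, with $d=y+\kappa\mathbf 1$, there is $v\in[0,1]^J$ with $\sigma v=y$ such that the equilibrium flows satisfy $|f_j-v_j|\le\varepsilon$ for $j\in J$, and*
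$$\Psi(v)+\tau\cdot v-\varepsilon\le T(d,\tau)-M|d|-C\le V_\Psi(y,\tau)+\varepsilon. \tag{6}$$
*In particular, the middle expression is within $\varepsilon$ of $V_\Psi(y,\tau)$.*

**Proof.** Take a regular rational grid on $[0,1]^J$ so fine that $\Psi$ varies by at most $\varepsilon/2$ on each cell. Form a program (2) with variables $v_j$, $j\in J$, and one weight $\theta_\xi$ for each grid point $\xi$. Its equations are $\sum\theta_\xi=1$ and $\sum\theta_\xi\xi=v$, with denominators cleared. Its cost is $\sum\theta_\xi\Psi(\xi)$. Using the vertices of the cell that contains $v$ shows that $V\le V_\Psi+\varepsilon/2$.

Apply Lemma 2, and let $(v',\theta)$ be the approximate solution that it provides. Since $y\le\mathbf 1$, there is $v\in[0,1]^J$ with $\sigma v=y$ and $\|v-v'\|_\infty\le\nu$. The weighted mean $v''=\sum\theta_\xi\xi/\sum\theta_\xi$ is within $O(\nu)$ of $v$. By Jensen's inequality,
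$$\sum\theta_\xi\Psi(\xi)\ge\Psi(v'')-O(\nu).$$
The implied constants depend only on the program. For small $\nu$, the uniform continuity of $\Psi$ gives Eq. (6). □

## 4. Universality of O–D costs and link flows

We first vary the trip table. For each pair $w$, let $J_w$ be a finite nonempty set of labels, such as alternative bridges. A *splitting rule* assigns to each trip table proportions $\gamma_j(d)\ge0$ with $\sum_{j\in J_w}\gamma_j(d)=1$ for every $w$.

**Theorem 1.** *Let $K$ be a compact set of positive trip tables. Let $F$ be a differentiable convex function on an open convex set containing $K$, and let $\gamma$ be a continuous splitting rule on $K$. For every $\varepsilon>0$ there are a BPR network with marked links $J$ and a constant $M$ such that, for all $d\in K$, $w\in W$ and $j\in J_w$,*
$$\Big|U_w(d)-M-\frac{\partial F}{\partial d_w}(d)\Big|\le\varepsilon,\qquad |f_j(d)-\gamma_j(d)\,d_w|\le\varepsilon .$$

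**Proof.** By changing the unit of flow, assume that $K\subset(0,1)^W$. Choose a compact convex neighborhood $K'$ of $K$ inside this open cube and inside the domain of $F$. Replace $F$ by the supremum of its tangent planes at points of $K'$. This is a finite convex function on $\mathbb R^W$ that agrees with $F$ on $K'$.

Extend $\gamma$ to a continuous splitting rule on $\mathbb R^W$, and smooth it by convolution. At the price of an error $\varepsilon/3$, we may thus assume that $\gamma$ is smooth.

Choose $\kappa\in(0,\varepsilon/3)$ smaller than every entry of every table in $K'$. For $j\in J_w$ put $g_j(y)=\gamma_j(y+\kappa\mathbf 1)\,y_w$, so that $\sigma g(y)=y$.

On $[0,1]^J$, the second derivative of $\|v-g(\sigma v)\|^2$ in a direction $\xi$ is
$$2\|\xi-g'\sigma\xi\|^2-2(v-g)\cdot g''[\sigma\xi,\sigma\xi].$$
This is at least $-2\beta\|\sigma\xi\|^2$ for some constant $\beta$. Hence, for every $\alpha>0$, the function
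$$\Psi(v)=F(\sigma v+\kappa\mathbf 1)+\alpha\big(\|v-g(\sigma v)\|^2+\beta\|\sigma v\|^2\big)$$
is convex. It satisfies $V_\Psi(y,0)=F(y+\kappa\mathbf 1)+\alpha\beta\|y\|^2$.

Apply Lemma 3 with accuracy $\alpha^2$. By Eq. (6), $\|v-g(y)\|^2\le2\alpha$. For small $\alpha$ this proves the claim about link flows.

As $\alpha\to0$, the convex functions $T(d)-M|d|-C$ converge to $F$ on $K'$. Their gradients $U(d)-M\mathbf 1$ therefore converge to $\nabla F$ uniformly on $K$. □

That an arbitrary continuous map can arise as the solution of a parametric convex program was shown in control theory by Baes et al. (2008). Theorem 1 realizes such maps on roads, with independently prescribed costs. For example, O–D costs can be nearly constant while the traffic of a pair moves back and forth between two bridges any number of times as demand grows.

We next fix the trip table and vary the scenario.

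**Theorem 2.** *Let $d^0$ be a positive trip table, and let $\varphi:[0,1]^m\to\mathbb R^W$ be continuous. For every $\varepsilon>0$ there are a BPR network with $m$ marked links and a constant $M$ such that*
$$|U_w(d^0,\tau)-M-\varphi_w(\tau)|\le\varepsilon\qquad\text{for all } w\in W,\ \tau\in[0,1]^m.$$

**Proof.** We may assume that $\varphi$ is a polynomial, and that $d^0=y^0+\kappa\mathbf 1$ with $y^0\in(0,1)^W$ and $\kappa\in(0,1)$. Let $J_{w_0}=\{0,1,\dots,m\}$, and let all other sets $J_w$ be singletons. Only links $1,\dots,m$ receive added costs. With $s=y^0_{w_0}/(4m)$, define
$$F(y,\tau)=s\sum_{j=1}^m\big(2\tau_j-\tau_j^2/2\big)+(y-y^0)\cdot\varphi(\tau),$$
$$\Psi(v)=\max_{\tau\in[0,1]^m}\Big\{F(\sigma v,\tau)-\sum_{j=1}^m\tau_jv_j\Big\}.$$
The function $\Psi$ is a maximum of affine functions, so it is convex. By its definition, $V_\Psi\ge F$.

There is a closed ball in $(0,1)^W$, of some radius $\rho>0$ around $y^0$, on which the following hold:

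- $F(y,\cdot)$ is concave;
- its partial derivatives lie in $[0,3s]$;
- $3ms\le y_{w_0}$.

For $y$ in this ball, the values $v_j=\partial F(y,\tau)/\partial\tau_j$, $1\le j\le m$, extend to a vector $v$ with $\sigma v=y$. By concavity, the maximum defining $\Psi(v)$ is attained at $\tau$. Thus $V_\Psi(y,\tau)=F(y,\tau)$ on the ball. This function is affine in $y$, with gradient $\varphi(\tau)$.

Apply Lemma 3 with accuracy $\varepsilon\rho/2$. A partial derivative of a convex function lies between its backward and forward difference quotients. For $T(\cdot,\tau)$ at $d^0$, with step $\rho$ in coordinate $w$, both quotients are within $\varepsilon$ of $M+\varphi_w(\tau)$. □

The values of $\varphi$ at the vertices of the cube are arbitrary. Consequently, every strict ranking of the $2^m$ build and no-build combinations by total travel cost occurs on some BPR network, even with two zones. Braess's paradox corresponds to one of the two rankings for $m=1$.

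## 5. The average cost law

In this section no constant may be added to the O–D costs. The operation of Bar-Gera and Boyce (2003), which changes O–D flows while retaining route proportions, then yields a restriction that does not follow from convexity.

A function $F$ on $[0,1]^W$ satisfies the *average cost law* if for every $d$ there is a vector $\pi\ge0$ such that
$$\pi\cdot d=F(d),\qquad F(d')\le\pi\cdot d'\quad\text{for all } 0\le d'\le d. \tag{7}$$
This implies that $F(0)=0$ and that $F$ is nondecreasing.

Conditions of this kind are familiar in cooperative game theory as total balancedness (see Kalai and Zemel, 1982). With the inequality reversed, they define the supportable cost functions of Sharkey and Telser (1978).

**Lemma 4.** *For any set of O–D pairs, every pointwise limit of Beckmann functions on $[0,1]^W$ is convex and satisfies the average cost law.*

**Proof.** Take an equilibrium for $d$, with link flows $f$ and route proportions $\gamma_{wr}$. Put $\bar t_a=B_a(f_a)/f_a$ if $f_a>0$, and $\bar t_a=0$ otherwise. Let
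$$\pi_w=\sum_r\gamma_{wr}\sum_{a\in r}\bar t_a,$$
with $\pi_w=0$ if $d_w=0$. Then $\pi\cdot d=T(d)$.

Loading $d'\le d$ by the same proportions gives link flows $f'\le f$. By convexity, $B_a(f'_a)\le\bar t_af'_a$. Summing over links gives $T(d')\le\pi\cdot d'$.

Since $0\le\pi_wd_w\le T(d)$, these vectors remain bounded along a convergent sequence of Beckmann functions. Any limit point satisfies Eq. (7) for the limit function. Convexity also passes to limits. □

The law shows that the constant in Theorem 1 cannot be omitted, even when the prescribed costs are positive. For two pairs, Eq. (7) at $d=(1,1)$ gives
$$T(1,0.1)+T(0.1,1)\le1.1\,T(1,1).$$
Suppose that the O–D costs of some networks converged uniformly to $d/\|d\|$ on $[0.1,1]^2$. Their Beckmann functions would then be arbitrarily close there to functions $\|d\|+c$, with $c\ge-0.15$ because $T\ge0$. Every such function violates the inequality by more than $0.3$.

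We call the O–D pairs *separated* if their $2n$ end nodes are distinct. For such pairs we prove the converse of Lemma 4, by way of abstract congestion games.

A *game* has a finite set $E$ of resources. Each resource has a continuous, nonnegative, nondecreasing cost $t_e$, with integral $B_e$. Each pair $w$ has a finite nonempty set $R_w$ of options. Option $r$ uses resource $e$ with an integer multiplicity $m_{re}\ge0$. The value of the game is
$$V(d)=\min\Big\{\sum_eB_e\Big(\sum_rm_{re}h_r\Big):\ h\ge0,\ \sum_{r\in R_w}h_r=d_w\ \text{ for all } w\Big\}.$$

One cannot simply draw the options as routes, because travelers could change routes wherever two of them meet. Section 3 discouraged this with large fixed costs. The next construction permits all such changes and makes them almost useless, by recording in each node which resources have been traversed.

**Lemma 5.** *For every game and every $\varepsilon>0$ there is an acyclic network with separated pairs such that $|T-V|\le\varepsilon$ on $[0,1]^W$.*

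**Proof.** Let $\bar m$ be the largest multiplicity, let $L$ be a large integer, and put $N=L^2$. A *state* $x=(\theta,z)$ consists of

- a progress counter $\theta_w\in\{0,\dots,N\}$ for each pair $w$;
- a balance $z_{we}\in\{0,\dots,L+\bar m-1\}$ for each pair $w$ and resource $e$.

There are $\Omega=(N+1)^n(L+\bar m)^{n|E|}$ states. Each state is a node. The links are as follows; any link that would leave the set of states is omitted.

- For each state $x$ and resource $e$, a link *of type $e$* leads from $x$ to a new node $(x,e)$. Its cost is $t_e(\Omega f/N)/N$, so its term in Eq. (1) is $B_e(\Omega f/N)/\Omega$.
- For each pair $w$, a link leads from $(x,e)$ to the state obtained from $x$ by adding 1 to $z_{we}$.
- For each state and each option $r\in R_w$, a *payment link* adds 1 to $\theta_w$ and subtracts $m_{re}$ from $z_{we}$ for all $e$.
- The origin of $w$ has links to all states with $\theta_w=0$. All states with $\theta_w=N$ have links to the destination of $w$.

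Only links of the first kind have nonzero cost. Every move between states increases $(\sum\theta_w,\sum z_{we})$ lexicographically, so the network is acyclic.

*Lower bound.* Every route of pair $w$ contains exactly $N$ payment links for options in $R_w$. Suppose that it pays $N_r$ times for option $r$. The balance $z_{we}$ rises only by one unit at a time, after a link of type $e$, and its net fall is less than $L+\bar m$. So the route contains at least
$$\sum_{r\in R_w}m_{re}N_r-(L+\bar m)$$
links of type $e$.

Given any assignment of $d$, and $r\in R_w$, let $h_r$ be the flow-weighted sum of $N_r/N$ over the routes of $w$. Then $\sum_{r\in R_w}h_r=d_w$, and the flows $f_{xe}$ on links of type $e$ satisfy
$$\frac1N\sum_xf_{xe}\ge\sum_rm_{re}h_r-\frac{n(L+\bar m)}N .$$
By Jensen's inequality, these links contribute at least $B_e(\sum_xf_{xe}/N)$ to the objective. Each $B_e$ is nondecreasing and uniformly continuous on bounded intervals. Hence $T\ge V-o(1)$ as $L\to\infty$, uniformly in $d$.

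*Upper bound.* Let $h$ be optimal in the game. Divide the flow $h_r$, $r\in R_w$, equally among the $(N+1)^{n-1}L^{n|E|}$ states that have $\theta_w=0$ and all balances below $L$.

From its starting state, each part traverses $m_{re}$ links of each type $e$, in an order fixed for $r$, always adding to the balances of $w$. It then pays for $r$, which restores the starting balances. After $N$ such rounds it exits to its destination.

Fix a state $x$ and one of the $m_{re}$ occurrences of $e$ in the order. At most one starting state and one round lead to $x$ at that occurrence. Indeed, $\theta_w$ determines the round, and the amounts added so far in the round are known. Therefore
$$\frac{\Omega f_{xe}}N\le\frac{N+1}N\Big(\frac{L+\bar m}L\Big)^{n|E|}\sum_rm_{re}h_r .$$
The factor in front of the sum tends to 1. Summing the terms $B_e(\Omega f_{xe}/N)/\Omega$ gives $T\le V+o(1)$, uniformly in $d$. □

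**Theorem 3.** *Let the O–D pairs be separated. A continuous function $F$ on $[0,1]^W$ is a uniform limit of Beckmann functions if and only if it is convex and satisfies the average cost law. Acyclic networks suffice.*

**Proof.** Necessity is Lemma 4. By Lemma 5, it remains to approximate $F$ within a given $\varepsilon$ by the value of a game.

Choose an integer $k$ such that $F$ changes by at most $\varepsilon$ when no coordinate changes by more than $1/k$. Let $d^i$, $i\in I$, be the points of $\{1/k,2/k,\dots,1\}^W$. Let $\pi^i$ satisfy Eq. (7) at $d^i$.

Each pair $w$ receives one option for each $i\in I$, with flow $h^i_w$. This option has a resource of its own, with constant cost $\pi^i_w$. In addition, each map $e:I\to W$ is a resource, whose term in the objective is
$$\Gamma\Big(\sum_{i\in I}h^i_{e(i)}/d^i_{e(i)}-1\Big)_+^2 .$$
Multiplying the coefficients $1/d^i_w$ by $k!$ makes them integers, so this defines a game.

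For the upper bound, given $d$, take a grid point $d^i\ge d$ within $1/k$ in each coordinate. Let every pair use option $i$. All squared terms vanish, so
$$V(d)\le\pi^i\cdot d\le F(d^i)\le F(d)+\varepsilon.$$

For the lower bound, take any $h\ge0$ with $\sum_ih^i=d$. Put
$$\lambda_i=\max_w h^i_w/d^i_w,\qquad \Theta=\max\Big\{1,\sum_i\lambda_i\Big\}.$$
The map $e$ that selects a maximizing $w$ for each $i$ contributes $\Gamma(\Theta-1)^2$.

When $\lambda_i>0$ we have $h^i/\lambda_i\le d^i$. So Eq. (7), convexity and $F(0)=0$ give
$$\sum_i\pi^i\cdot h^i\ \ge\sum_{i:\,\lambda_i>0}\lambda_iF(h^i/\lambda_i)\ \ge\ \Theta F(d/\Theta)\ \ge\ F(d/\Theta).$$
If $\Theta\le1+1/k$, the last term is at least $F(d)-\varepsilon$. Otherwise the objective is at least $\Gamma/k^2$. Choosing $\Gamma\ge k^2\max F$ gives $V\ge F-\varepsilon$ in both cases. □

The average cost law is not binding when costs vary moderately. For separated pairs, universality therefore holds without any added constant.

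**Corollary 1.** *Let the pairs be separated, let $0<\kappa<1$, and let $F$ be convex and differentiable on a neighborhood of $[\kappa,1]^W$. Suppose that on this box all its partial derivatives lie in $[u,(1+\kappa)u]$, for some $u>0$. Then there are networks whose O–D costs converge to $\nabla F$ uniformly on compact subsets of $(\kappa,1)^W$.*

**Proof.** Extend $F$ by the supremum of its tangent planes at points of the box. Add a constant so that $F(0)=-\kappa nu$. Then $F\ge0$ on $[\kappa,1]^W$, and $F(d)\le u|d|$ on $[0,1]^W$.

We check Eq. (7) for the convex function $F_+=\max\{F,0\}$. If $F(d)\le0$, take $\pi=0$. Otherwise take $\pi=(F(d)/|d|)\mathbf 1$, so that $\pi\le u\mathbf 1$. For $d'\le d$,
$$F(d')\le F(d)-u(|d|-|d'|)\le\pi\cdot d'.$$
Theorem 3 thus applies to $F_+$, which equals $F$ on the box. Convergence of the gradients follows. □

With $\kappa=1/2$, for instance, O–D flows may vary by a factor of two and costs by fifty percent, and convexity is still the only law.

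Theorem 3 fails if two pairs share an origin. Set all other demands to zero, and let $f$ and $f'$ be optimal for the tables $(1,0)$ and $(0,\frac12)$. Decompose $f-f'$ into paths and cycles that agree with it in sign. Let $g$ be the part leading from the origin to the first destination; it has value $\frac12$.

On every link, $f-g$ and $f'+g$ lie between $f$ and $f'$ and have the same sum as they do. Hence
$$T(\tfrac12,0)+T(\tfrac12,\tfrac12)\le T(1,0)+T(0,\tfrac12).$$
The function $(d_1+2d_2)^2$ is convex and satisfies Eq. (7), but it violates this inequality. A shared destination is symmetric.

## 6. Sketch networks

A sketch network is meant to replace a detailed one over many scenarios. Local replacements can be built by sensitivity analysis (Boyles, 2012; Connors and Watling, 2015). For undirected networks with hard capacities, the related problem of flow sparsification is studied by Andoni et al. (2014), Krauthgamer and Mosenzon (2023), and Chen and Tan (2024). Universality gives nearly matching bounds for directed congested networks.

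Fix the zones, a rational $\kappa\in(0,1)$ and a positive integer $\Delta$, and put $K=[\kappa,1]^W$. Constants in this section depend only on these data. A network is *admissible* if all its O–D costs on $K$ lie in one interval of length $\Delta$. Its size is unrestricted.

A *test model* is given by a nonempty closed convex set $D\subseteq K$ and a vector $\lambda\in\mathbb R^W$ of additional O–D costs. Its solution is
$$\operatorname*{argmin}_{d\in D}\Big\{T(d)+\lambda\cdot d+\sum_wd_w(\ln d_w-1)\Big\}. \tag{8}$$
Fixing the trip ends in $D$ gives the combined model of Evans (1976), restricted to $K$.

A BPR network on the same zones is an *$\eta$-sketch* of a given network if the following holds. After one suitable constant is subtracted from all its O–D costs, the two networks give solutions within $\eta$ in every test model. The distance is the total absolute difference of O–D flows. The constant is not counted in the description of the sketch.

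**Theorem 4.** *As $\eta\to0$:*

*(a) Every admissible network has an $\eta$-sketch with $O(\eta^{-n}\log(1/\eta))$ links, each described by $O(\log(1/\eta))$ bits.*

*(b) For any encoding of networks by bit strings, some admissible BPR network has no $\eta$-sketch described by fewer than $c\eta^{-n}$ bits, where $c>0$ is a constant.*

**Proof.** The approximation and packing arguments follow those of Dudley (1974) and Bronshtein (1976) for convex sets and functions.

(a) Put $y=d-\kappa\mathbf 1$. Subtract from $T$ a multiple of $|d|$ and a constant, and divide by $\Delta$. This gives a convex function $F$ on $[0,1-\kappa]^W$ with $F(0)=0$ and gradient in $[0,1]^W$.

Cover $[0,2]^W$ by $O(\eta^{-n})$ cubes of side $\eta$. For each cube that meets the image of the map $y\mapsto y+\nabla F(y)$, select one preimage $y^i$. If $y$ maps into the same cube, then $F(y)$ exceeds the tangent plane at $y^i$ by at most
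$$(\nabla F(y)-\nabla F(y^i))\cdot(y-y^i)\le\tfrac14\big\|y+\nabla F(y)-y^i-\nabla F(y^i)\big\|^2\le n\eta^2/4 .$$

Round the coefficients of these tangent planes down to multiples of $2^{-k}$, where $k=\lceil2\log_2(1/\eta)\rceil$. We obtain $\alpha_i\in[0,1]^W$ and $\beta_i\in[-n,0]$ such that
$$\tilde F(y)=\max\Big\{0,\ \max_i(\alpha_i\cdot y+\beta_i)\Big\}$$
is within $O(\eta^2)$ of $F$.

We express $\tilde F$ by a program (2) with variables $x_{wl}$ ($0\le l\le k$), $z$ and $s_i$. The set $J_w$ contains only the index of $x_{w0}$. Write $\alpha_{iw}=\sum_l\alpha_{iwl}2^{-l}$ in binary. The program minimizes $nz$ subject to
$$x_{w,l-1}=2x_{wl}\quad(1\le l\le k),\qquad nz-\sum_{w,l}\alpha_{iwl}x_{wl}-2ns_i=\beta_i .$$
It is feasible for every $y\in[0,1]^W$, has value $\tilde F(y)$, and has size $O(k\eta^{-n})$.

If Eq. (3) holds, then $|x_{wl}-2^{-l}y_w|\le\nu$ by induction on $l$. Hence $nz\ge\tilde F(y)-O(k\nu)$.

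Apply Lemma 2 with the objective $\Delta nz$ and $\nu=\eta^2/k$. The resulting network has the stated size. After subtracting a multiple of $|d|$ and a constant, its Beckmann function is within $O(\eta^2)$ of $T$ on $K$.

The objectives in Eq. (8) are 1-strongly convex on $K$. Their minimizers therefore differ by $O(\eta)$, uniformly over test models. Rescaling $\eta$ by a constant proves (a).

(b) Choose a smooth function $\psi$ supported in $(-\frac12,\frac12)^W$, with Hessian of norm at most $\frac12$, such that $g=\nabla\psi(0)$ is nonzero and orthogonal to $\mathbf 1$. For small $s$, pack $m\ge c's^{-n}$ cubes of side $s$ into $K$, with centers $d^1,\dots,d^m$. For $\omega\in\{0,1\}^m$, define the convex function
$$F_\omega(d)=\tfrac14\|d\|^2+s^2\sum_i\omega_i\,\psi\big((d-d^i)/s\big).$$

Test model $i$ has $D=\{d\in K:|d|=|d^i|\}$ and $\lambda_w=-d^i_w/2-\ln d^i_w$. A constant added to all O–D costs has no effect on it. Consider Eq. (8) with $F_\omega$ in place of $T$.

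If $\omega_i=0$, the solution is $d^i$. If $\omega_i=1$, the gradient of the objective at $d^i$ is $sg$, and the Hessian has norm at most $1+1/\kappa$ on $K$. At a solution in the interior of $K$ the gradient is parallel to $\mathbf 1$, so its distance from $d^i$ is at least $s\|g\|/(1+1/\kappa)$. A solution on the boundary of $K$ has distance at least $s/2$. Choose $s$ proportional to $\eta$ so that both distances are at least $3\eta$.

By Theorem 1, each $\nabla F_\omega$ is approximated on $K$, up to a constant and as closely as we wish, by a BPR network. For small $s$ these networks are admissible. By strong convexity, their solutions are as close as we wish to those just described.

Any two of the $2^m$ networks thus differ by more than $2\eta$ in some test model, and they cannot share an $\eta$-sketch. Among $2^m$ different bit strings, one has length at least $m$. Since $m\ge c\eta^{-n}$, this proves (b). □

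## 7. Conclusions and future research

On positive trip tables, and up to a common cost offset and small errors, the network in a combined model is as general as a convex function. Separable BPR costs do not by themselves make route proportions stable or project benefits orderly. Nor do they make a network easier to summarize than an arbitrary convex function. Conclusions of that kind must rest on further information, such as the topology of the network or the ratio of travel times to their variation.

Two questions are not settled here. The first is to characterize cost functions without an offset when pairs share origins or destinations; Section 5 shows that additional laws then apply. The second is to obtain such a characterization for BPR costs, since Theorem 3 uses general link cost functions. It would also be useful to know how much universality survives on planar networks.
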